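\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Hitting Times under Edge Sampling via an Energy Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to delete a point from a graph-based nearest neighbor index is to join its neighbors by a weighted clique and then sample the edges of that clique. The main theorem of Mishra, Naamad, Wagner and Zhang states that this sampling approximately preserves hitting times. Their proof passes through pseudoinverses, effective resistances and Tetali's formula. We give a short, self-contained proof that uses none of these: we subtract the first-step equations of the two walks and take the inner product with the error vector. The resulting theorem is stronger. It needs only a spectral norm bound on the change of the Laplacian, has no multiplicative error term, and has a smaller additive term.
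\end{abstract}

\section{Introduction}

We consider the \emph{stability of hitting times}: if two weighted graphs $G,G'$ on the same $n$ vertices have nearby Laplacians $L,L'$, how far apart can their hitting times $h_G(u,v)$ and $h_{G'}(u,v)$ be? The question arises in the work of Mishra, Naamad, Wagner and Zhang~\cite{mnwz25} on deletions in HNSW~\cite{my20}. In their model, a search is a random walk, $G$ is the clique that replaces a deleted point, and $G'$ is obtained by sampling edges of $G$ by weight.

Their main theorem~\cite[Theorems 4.5 and B.8]{mnwz25} gives the following answer. Let $\phi(G)$ be the edge expansion of $G$, let $d_{\min},d_{\max}$ be its extreme degrees, let $\tr[W]$ be its total edge weight, and put $\lambda:=\phi(G)^2/(2d_{\max})$. If $G'$ is a reweighted subgraph of $G$ with $\|L-L'\|_F\leq\delta<\lambda$, then
\begin{align}\label{eq:source}
|h_G(u,v)-h_{G'}(u,v)|\leq \frac{\delta}{d_{\min}}\,h_G(u,v)+\frac{16\,\delta\tr[W]}{(\lambda-\delta)^2}.
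\end{align}
Moreover, $O(\epsilon^{-2})$ samples achieve $\delta=\epsilon\tr[W]$ with probability at least $0.99$.

The proof in~\cite{mnwz25} has three stages. It bounds the change of the pseudoinverse $L^\dagger$ by the inequalities of Cheeger, Weyl and Wedin~\cite{w73}. It transfers this bound to effective resistances. It then expands both hitting times by Tetali's formula~\cite{t91}, a signed sum of products of degrees and resistances. Each product is bounded from both sides, and the triangle inequality for resistances is used to collect the errors.

\medskip
\noindent\textbf{Our results.}
We prove, assuming only $\|L-L'\|\leq\delta<\lambda$ in spectral norm, that
\begin{align}\label{eq:ours}
|h_G(u,v)-h_{G'}(u,v)|\leq \frac{8\,\delta\tr[W]}{\lambda(\lambda-\delta)}.
\end{align}
This implies~\eqref{eq:source} throughout its range. The idea is to bound the \emph{energy} $x^\top Lx$ of the whole error vector $x=h_{G'}(\cdot,v)-h_G(\cdot,v)$. That takes one line, Eq.~\eqref{eq:key}, and requires no formula for an individual hitting time. No inverse or eigenvalue appears. Table~\ref{tab:compare} lists what the two proofs use; we prove the two shared ingredients here as well.

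\begin{table}[!ht]
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
{\bf Ingredient} & {\bf \cite{mnwz25}} & {\bf This paper}\\ \hline
Tetali's formula & cited & not used\\ \hline
Wedin's pseudoinverse bound & cited & not used\\ \hline
Weyl's inequality & cited & not used\\ \hline
Triangle inequality for resistances & used & not used\\ \hline
Conditioning on the first step & not used directly & used\\ \hline
Cheeger's inequality & cited & proved\\ \hline
Second moment of the sampler & proved & proved\\ \hline
\end{tabular}
\end{table}

The estimate has a by-product. The guarantee of~\cite{mnwz25} always requires $\Omega(n^2)$ samples. Combined with a matrix Chernoff bound, our estimate shows that $O(n\log n)$ samples suffice in both example settings of that paper. The proof of the main theorem does not depend on this.

\section{Related Work}

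\noindent\textbf{Hitting Times and Laplacian Systems.}
The linear system satisfied by hitting times is classical; it underlies the commute time identity of Chandra, Raghavan, Ruzzo, Smolensky and Tiwari~\cite{crrst89}. Apart from~\cite{mnwz25}, the closest work we know is by Liu, Upadhyay and Zou~\cite[Section 5]{luz23}, who use this system to turn an additive spectral approximation into differentially private estimates of hitting times. They first approximate $L^\dagger$, and then apply the approximation to a vector built from separately released degrees. Their estimates are therefore not the hitting times of the new graph. We start from the same system, and omit the comparison of pseudoinverses on which both papers rely.

\medskip
\noindent\textbf{Energy Estimates.}
Testing a perturbed equation against its own error is a standard device in numerical analysis, familiar from Strang's first lemma for finite elements~\cite{s72}. We borrow it from there. On networks, Guha~\cite[Theorem 23]{g26} uses a related energy comparison for boundary value problems under relative errors in the conductances. Our contribution is the observation that this device proves the hitting time theorem directly.

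\medskip
\noindent\textbf{Expansion and Sampling.}
Our proof of the discrete Cheeger inequality~\cite{d84} is the usual one by medians and level sets; see~\cite{c97}. The second moment calculation for row norm sampling goes back to~\cite{dk01,fkv04}. The by-product follows the analysis of spectral sparsifiers by Spielman and Srivastava~\cite{ss11}, with the concentration bound of Tropp~\cite{t12}.

\section{Preliminaries}

\noindent\textbf{Graphs.}
As in the hitting time analysis of~\cite{mnwz25}, a graph $G=(V,E,w)$ is undirected, has positive edge weights and has no self-loops. Let $n=|V|\geq 2$, let $W$ be the diagonal matrix of edge weights, and let $d\in\R^V$ be the vector of weighted degrees, so that $\sum_z d(z)=2\tr[W]$. With $\chi_{u,v}:=e_u-e_v$, the Laplacian and the energy of $x\in\R^V$ are
\begin{align*}
L=\sum_{\{u,v\}\in E}w(u,v)\,\chi_{u,v}\chi_{u,v}^\top,
\qquad
\|x\|_L^2:=x^\top Lx=\sum_{\{u,v\}\in E}w(u,v)\,(x(u)-x(v))^2 .
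\end{align*}
In particular, $L\mathbf 1=0$ and $\|e_z\|_L^2=d(z)$. Primed symbols refer to a second graph $G'$ on $V$. For a matrix $M$, the spectral norm $\|M\|$ is at most the Frobenius norm $\|M\|_F$.

\medskip
\noindent\textbf{Expansion.}
Let $w(\partial S)$ be the weight of the edges with exactly one endpoint in $S$. Throughout,
\begin{align*}
\phi(G):=\min_{0<|S|\leq n/2}\frac{w(\partial S)}{|S|},
\qquad
\lambda:=\frac{\phi(G)^2}{2d_{\max}} .
\end{align*}

\noindent\textbf{Random Walks.}
The walk on $G$ steps from $z$ to $y$ with probability $w(z,y)/d(z)$. The hitting time $h_G(u,v)$ is the expected time of its first visit to $v$ when started at $u$, with $h_G(v,v)=0$. It is finite when $G$ is connected.

\section{Hitting Time Preservation via an Energy Estimate}

We begin with the sampler.

\begin{definition}\label{def:sample}
To form an \emph{$s$-sample} $G'$ of $G$, draw $s$ edges independently, choosing $e$ with probability $w_e/\tr[W]$. Start from the empty graph on $V$, and for each draw add $\tr[W]/s$ to the weight of the edge drawn.
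\end{definition}

This is the row norm sampler of~\cite{mnwz25}, since row $e$ of the weighted incidence matrix has squared norm $2w_e$. It has the following known guarantee, which we reprove in Appendix~\ref{sec:missing}.

\begin{theorem}[Theorem 4.3 of~\cite{mnwz25}]\label{thm:sample}
If $\epsilon>0$ and $G'$ is an $s$-sample of $G$ with $s\geq 400\epsilon^{-2}$, then $\|L'-L\|_F\leq\epsilon\tr[W]$ with probability at least $0.99$.
\end{theorem}

The main theorem converts this into a statement about random walks.

\begin{theorem}[Sampling version of Theorem~\ref{thm:formal}]\label{thm:main}
Suppose $0<\epsilon\tr[W]<\lambda$, and let $G'$ be an $s$-sample of $G$ with $s\geq400\epsilon^{-2}$. With probability at least $0.99$, the graph $G'$ is connected and all $u,v\in V$ satisfy
\begin{align*}
|h_G(u,v)-h_{G'}(u,v)|\leq\frac{8\,\epsilon\tr[W]^2}{\lambda\,(\lambda-\epsilon\tr[W])}.
\end{align*}
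\end{theorem}

The proof is in Appendix~\ref{sec:hitting}.

\begin{remark}
Since $\|L-L'\|\leq\|L-L'\|_F$ and $\lambda(\lambda-\delta)\geq(\lambda-\delta)^2$, Theorems~\ref{thm:main} and~\ref{thm:formal} imply Theorems 4.5 and B.8 of~\cite{mnwz25}, respectively. The right side of~\eqref{eq:ours} is at most half of the second term of~\eqref{eq:source}, and $G'$ need not be a subgraph of $G$.
\end{remark}

\noindent\textbf{From Additive to Relative Error.}
The energy estimate only needs $L'-L$ to be small relative to $L$. This can take far fewer samples than a Frobenius norm bound does, as we show in Appendix~\ref{sec:missing}.

\begin{theorem}\label{thm:few}
Let $G$ be connected, let $h_{\max}:=\max_{u,v}h_G(u,v)$ and let $0<\eta\leq1/2$. Let $G'$ be an $s$-sample with $s\geq3\eta^{-2}h_{\max}\ln(200n)$. With probability at least $0.99$, the graph $G'$ is connected and $|h_G(u,v)-h_{G'}(u,v)|\leq8\eta\,h_{\max}$ for all $u,v\in V$.
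\end{theorem}

\begin{remark}
Remark 4.7 of~\cite{mnwz25} examines two weighted cliques, a single cluster and $\sqrt n$ weakly linked clusters, and notes that both have $h_{\max}=O(n)$. To certify error $O(n)$, the analysis there takes $\Theta(n^2)$ and $\Omega(n^6)$ samples, respectively. Theorem~\ref{thm:few} takes $O(n\log n)$ in both cases, so for large $n$ the sample is sparser than the clique.
\end{remark}

\section{Conclusion}

The hitting time theorem of~\cite{mnwz25} follows, in a stronger form, from the first-step equations and Cheeger's inequality. Like the original, our theorem concerns the randomized sampler. It makes no claim about recall, or about the deterministic top-$t$ rule used in the experiments of that paper.

\newpage
\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{sec:hitting} proves the hitting time theorem. Section~\ref{sec:missing} proves the two statements about the sampler, Theorems~\ref{thm:sample} and~\ref{thm:few}.

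\section{Hitting Time and Additive Approximation}\label{sec:hitting}

The following lemma contains the whole comparison of the two walks.

\begin{lemma}[Energy estimate]\label{lem:energy}
Let $G,G'$ be graphs on $V$, let $\rho>0$ and let $0\leq\eta<1$. Suppose that for all $x,y\in\R^V$ and $u,v\in V$,
\begin{align*}
\textup{(a)}\quad |x(u)-x(v)|\leq\rho\,\|x\|_L,
\qquad\qquad
\textup{(b)}\quad |x^\top(L'-L)y|\leq\eta\,\|x\|_L\|y\|_L .
\end{align*}
Then both graphs are connected, and $|h_G(u,v)-h_{G'}(u,v)|\leq\frac{4\eta}{1-\eta}\,\rho^2\tr[W]$ for all $u,v\in V$.
\end{lemma}

\begin{proof}
By (b), $x^\top L'x\geq(1-\eta)\|x\|_L^2$. So by (a), only constant vectors have zero energy in either graph, and both graphs are connected. Taking $x=y=e_z$ in (b) gives $|d'(z)-d(z)|\leq\eta\,d(z)$.

Fix $v$, and write $h=h_G(\cdot,v)$, $h'=h_{G'}(\cdot,v)$ and $K=2\rho\tr[W]$. For $z\neq v$, conditioning on the first step gives $h(z)=1+\sum_y w(z,y)h(y)/d(z)$, that is, $(Lh)(z)=d(z)$. The same holds in $G'$. Hence every $x$ with $x(v)=0$ satisfies
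\begin{align*}
x^\top Lh=x^\top d,
\qquad
x^\top L'h'=x^\top d',
\qquad
\sum_z d(z)\,|x(z)|\leq K\|x\|_L,
\end{align*}
where the inequality is by (a). The choice $x=h$ gives $\|h\|_L^2\leq K\|h\|_L$, so $\|h\|_L\leq K$. The choice $x=h'-h$ gives
\begin{align}\label{eq:key}
(1-\eta)\|x\|_L^2\leq x^\top L'x=x^\top(d'-d)-x^\top(L'-L)h\leq\eta K\|x\|_L+\eta\|x\|_L\|h\|_L .
\end{align}
Thus $\|x\|_L\leq 2\eta K/(1-\eta)$, and $|x(u)|\leq\rho\|x\|_L$ finishes the proof.
\end{proof}

Both hypotheses will follow from Cheeger's inequality. For $x\in\R^V$, let $\bar x=x-c\mathbf 1$, where $c$ is a median of the entries of $x$. Then $\bar x$ has at most $n/2$ positive and at most $n/2$ negative entries.

\begin{lemma}[Cheeger's inequality]\label{lem:cheeger}
Every $x\in\R^V$ satisfies $\sqrt\lambda\,\|\bar x\|_2\leq\|x\|_L$.
\end{lemma}

\begin{proof}
Since $\|\bar x\|_L=\|x\|_L$, we may assume $x=\bar x$. Put $q(z)=x(z)|x(z)|$. Let $S_t=\{z:q(z)>t\}$ for $t>0$, and $S_t=\{z:q(z)<t\}$ for $t<0$. Each $S_t$ has at most $n/2$ vertices, so $\phi(G)|S_t|\leq w(\partial S_t)$. Integrating over $t$ gives the first step of
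\begin{align*}
\phi(G)\|x\|_2^2
&\leq\sum_{\{y,z\}\in E}w(y,z)\,|q(y)-q(z)|\\
&\leq\sum_{\{y,z\}\in E}w(y,z)\,|x(y)-x(z)|\,\bigl(|x(y)|+|x(z)|\bigr)
\leq\|x\|_L\cdot\sqrt{2d_{\max}}\,\|x\|_2 .
\end{align*}
The last step uses Cauchy--Schwarz and $(|x(y)|+|x(z)|)^2\leq2x(y)^2+2x(z)^2$.
\end{proof}

\begin{theorem}\label{thm:formal}
Let $G,G'$ be graphs on $V$ with $\|L-L'\|\leq\delta<\lambda=\frac{\phi(G)^2}{2d_{\max}}$. Then $G'$ is connected, and all $u,v\in V$ satisfy
\begin{align*}
|h_G(u,v)-h_{G'}(u,v)|\leq\frac{8\,\delta\tr[W]}{\lambda(\lambda-\delta)} .
\end{align*}
\end{theorem}

\begin{proof}
The symmetric matrix $L'-L$ annihilates constant vectors. So Lemma~\ref{lem:cheeger} gives
\begin{align*}
|x(u)-x(v)|&=|\bar x(u)-\bar x(v)|\leq\sqrt2\,\|\bar x\|_2\leq\sqrt{2/\lambda}\;\|x\|_L,\\
|x^\top(L'-L)y|&=|\bar x^\top(L'-L)\bar y|\leq\delta\,\|\bar x\|_2\|\bar y\|_2\leq(\delta/\lambda)\,\|x\|_L\|y\|_L .
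\end{align*}
Apply Lemma~\ref{lem:energy} with $\rho^2=2/\lambda$ and $\eta=\delta/\lambda$.
\end{proof}

Theorem~\ref{thm:main} is the case $\delta=\epsilon\tr[W]$, on the event provided by Theorem~\ref{thm:sample}.

\section{Missing Proofs}\label{sec:missing}

If the $i$-th draw in Definition~\ref{def:sample} is the edge $\{u,v\}$, put $X_i=\tr[W]\,\chi_{u,v}\chi_{u,v}^\top$. The $X_i$ are independent, $\E[X_i]=L$, and $L'=\frac1s\sum_{i=1}^sX_i$.

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
We have $\|X_i\|_F=2\tr[W]$, and variances add entry by entry. Hence
\begin{align*}
\E\bigl[\|L'-L\|_F^2\bigr]=\frac{4\tr[W]^2-\|L\|_F^2}{s}\leq\frac{\epsilon^2\tr[W]^2}{100},
\end{align*}
and Markov's inequality gives the claim.
\end{proof}

The proof of the main theorem is now complete. For the by-product alone, we quote the following standard form of~\cite[Theorem 1.1]{t12}.

\begin{lemma}[Matrix Chernoff bound]\label{lem:chernoff}
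Let $Y_1,\ldots,Y_s$ be independent positive semidefinite $k\times k$ matrices with $\|Y_i\|\leq r$ almost surely and $\sum_i\E[Y_i]=I$. For $0<\eta<1$,
\begin{align*}
\Pr\Bigl[\,\bigl\|\textstyle\sum_iY_i-I\bigr\|>\eta\Bigr]\leq2k\exp\bigl(-\eta^2/(3r)\bigr).
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
We check the hypotheses of Lemma~\ref{lem:energy} with $\rho^2=h_{\max}/\tr[W]$.

For (a), we use the argument of~\cite{crrst89}. The vector $L\,h_G(\cdot,v)$ agrees with $d$ away from $v$ and its entries sum to zero, so it equals $d-2\tr[W]e_v$. Therefore $g=h_G(\cdot,v)-h_G(\cdot,u)$ satisfies $Lg=2\tr[W]\chi_{u,v}$, and
\begin{align*}
\|g\|_L^2=2\tr[W]\bigl(h_G(u,v)+h_G(v,u)\bigr)\leq4\tr[W]\,h_{\max}.
\end{align*}
By Cauchy--Schwarz, $|x(u)-x(v)|=|x^\top Lg|/(2\tr[W])\leq\rho\|x\|_L$.

For (b), it suffices to work on $\mathbf 1^\perp$, where $L$ is positive definite. Applying (a) to $x=L^{-1/2}y$ for all unit vectors $y$ gives $\|L^{-1/2}\chi_{u,v}\|_2\leq\rho$. So the matrices $Y_i=\frac1sL^{-1/2}X_iL^{-1/2}$ satisfy the hypotheses of Lemma~\ref{lem:chernoff} with $k=n-1$ and $r=\rho^2\tr[W]/s=h_{\max}/s$. By the choice of $s$, with probability at least $0.99$ we have $\|L^{-1/2}(L'-L)L^{-1/2}\|\leq\eta$, which is (b).

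Lemma~\ref{lem:energy} now shows that $G'$ is connected and bounds the error by $\frac{4\eta}{1-\eta}h_{\max}\leq8\eta\,h_{\max}$.
\end{proof}

\end{document}
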